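# Optimal problem-dependent rates for oblivious linear gradient compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random linear compression reduces the communication in each round of distributed SGD, but increases the number of rounds. Flynn, Johnstone and Yoo bounded this increase for non-convex objectives through a smoothness matrix $\mathbb L$. Their compression penalty multiplies the leading noise term. Under the same assumptions, we obtain a dimension-free rate whose $N^{-1/2}$ term is independent of the compressor and involves only the noise measured in the $\mathbb L$-norm. Compression enters through terms of order $N^{-1}$ and $N^{-2/3}$. We then prove that all three terms are necessary for every linear compression scheme chosen independently of the data, with arbitrary memory and decoding. Given the norm and trace of $\mathbb L$, the bounds match up to absolute constants once the effective rank is polylogarithmic. Given the whole spectrum, the $N^{-2/3}$ term is governed, up to logarithmic factors, by the Frobenius norm of $\mathbb L$.

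## I. Introduction

Consider several tasks that jointly seek a point with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, where $f:\mathbb R^m\to\mathbb R$ may be non-convex. In one *round*, each task may compute a stochastic gradient at a common point, and the tasks may average a message of $k$ real numbers by all-reduce. Linear compression suits this setting because it commutes with averaging.

Let $\mathbb L$ be a smoothness matrix for $f$, with norm $\ell$ and trace $\tau$. Let $D$ bound the initial gap and $\sigma^2$ the gradient variance. Flynn, Johnstone and Yoo [1] analyze the update $x\leftarrow x-\eta QQ^Tg$, where $Q\sim\mathcal Q$ is a random $m\times k$ matrix. Their main result is

$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla f(x_t)\|^2\le\frac{2D\|\mathbb L\|_{\mathcal Q}}N+\frac{(2D+\|\mathbb L\|_{\mathcal Q})\sigma}{\sqrt N},\tag{1}$$

where $\|\mathbb L\|_{\mathcal Q}=\|\mathbb E[QQ^T\mathbb LQQ^T]\|$. For Gaussian $Q$, even after retuning the step size, their analysis gives a number of rounds of order

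$$\frac{D(\ell+\tau/k)}{\epsilon^2}+\frac{D(\ell+\tau/k)\sigma^2}{\epsilon^4}.$$

We show that the optimal number for data-independent linear compression has order

$$N_\star=\frac{D(\ell+\tau/k)}{\epsilon^2}+\frac{D\sigma\sqrt{\ell\tau/k}}{\epsilon^3}+\frac{D\kappa}{\epsilon^4}.\tag{2}$$

Here $\kappa\le\ell\sigma^2$ bounds $\operatorname{tr}(\mathbb L\Sigma)$, where $\Sigma$ is the noise covariance. The middle term shows that noise in flat directions, which is harmless without compression, has a price under compression.

The upper bound is attained by Algorithm 1. Write

$$\mathcal S_b(y)=\frac1b\sum_{i=1}^bQ_iQ_i^Ty,\qquad c_j=4^{-j}\binom{2j}j,$$

with fresh independent $Q_i\sim\mathcal Q$ in each call. If $y$ is the average of vectors held by the tasks, computing $\mathcal S_b(y)$ takes $b$ rounds. Each $g_s$ below is such an average and is never formed explicitly.

**Algorithm 1** (step size $\eta$, batch size $b$, epoch length $n$)

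1. Set $X$ to the initial point. Repeat lines 2–4, which form one epoch.
2. Set $x_1=X$.
3. For $s=1,\dots,n$, let $g_s$ be the mean of $b$ stochastic gradients at $x_s$. If $s<n$, set
$$\hat y_s=\mathcal S_b\Big(\sum_{i\le s}c_{s-i}g_i\Big),\qquad x_{s+1}=X-\eta\sum_{i\le s}c_{s-i}\hat y_i.$$
4. Update $X\leftarrow X-\eta\,\mathcal S_{nb}(g_1+\dots+g_n)$.

Given a budget of $N$ rounds, the output $\hat x$ is uniform among the first $K=\lfloor N/(3b)\rfloor+1$ points $x_s$, counted across epochs. These points are available within $3b(K-1)\le N$ rounds.

### A. Related work

Matrix smoothness was used to study compression in [2], [3], and trace-dependent bounds for Gaussian compression appear in [4]. Later work on the matrices of [1] treats acceleration [5] and adaptation to unknown smoothness [6]. For exact oracles, Peng, Tang and Jia [7] show that order $D\tau/\epsilon^2$ scalar measurements are necessary when $m\ge D\tau/\epsilon^2$.

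Error feedback and momentum can remove the compression level from the leading noise term [8]–[10]. Those analyses use scalar smoothness, and their other terms grow with $m/k$. The worst-case benchmark, established up to logarithmic factors under mild conditions in [11], is

$$\frac{D\ell m}{k\epsilon^2}+\frac{D\ell\sigma^2}{\epsilon^4}.\tag{3}$$

With $n=1$, Algorithm 1 compresses one minibatch repeatedly. This is the estimator of Shadowheart SGD [12], here with a shared compressor. A square-root cross term between noise and compression also occurs in [12], [13], where it depends on $m$ and concerns compressors drawn independently by the workers. The coefficients $c_j$ come from the square-root factorization used for private prefix sums [14]. Virtual iterates, which we use in the proof, are standard for error feedback [8] and correlated noise [15].

Our lower bound borrows the chain principle and the soft projection from [16], [17]. Hard functions in low dimension are already known: Zhou, Liu and Suzuki [18] use a recursive hidden path to show that gradient descent is optimal from dimension seven. Our construction is also multiscale. Its purpose is to make the gradient *affine* in the next hidden vector, so that the information in a noisy compressed message can be bounded sharply.

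### B. Our contributions

First, we improve (1) for every unbiased linear compressor (Proposition 3.5). For Gaussian and Haar matrices this gives (2), which is never worse than (1) or (3) by more than a constant and can be polynomially better than both.

Second, we prove a matching lower bound (Proposition 4.2 and Corollary 4.3). To our knowledge, the necessity of the middle term in (2) is new. We also show that a method that compresses only its current gradient must pay $D\sigma^2\tau/(k\epsilon^4)$. Thus no sharper analysis of the algorithm in [1] can reach (2).

Third, we replace $\sqrt{\ell\tau}$ by $\|\mathbb L\|_F$ at a logarithmic cost, either under a matrix Lipschitz condition or when the decoder knows $\mathbb L$. The lower bound contains the same Frobenius norm.

## II. Properties of the compressors

We use the three distributions of [1], with $m\ge2$:

- `norm`-$k$ has independent $\mathcal N(0,1/k)$ entries.
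- `haar`-$k$ is $\sqrt{m/k}$ times a uniformly random orthonormal $k$-frame.
- `rand`-$k$ is $\sqrt{m/k}$ times $k$ distinct random columns of the identity.

Each satisfies $\mathbb E[QQ^T]=I$. For $A\succeq0$ write $\|y\|_A^2=y^TAy$. The next quantity is the variance parameter of [2], [3], specialized to linear compressors.

**Definition 2.1.** For $A\succeq0$, let $V(A)=\|\mathbb E[QQ^TAQQ^T]-A\|$.

**Proposition 2.2.** *If $\mathbb E[QQ^T]=I$, then $\max\{\|A\|,V(A)\}\le\|A\|_{\mathcal Q}$, and*

$$\mathbb E\,\mathcal S_b(y)=y,\qquad\mathbb E\|\mathcal S_b(y)-y\|_A^2\le\frac{V(A)}b\|y\|^2.\tag{4}$$

*Moreover, $V(A)\le2\operatorname{tr}A/k$ for `norm`-$k$ and `haar`-$k$, and $V(A)\le(m/k)\max_iA_{ii}$ for `rand`-$k$.*

*Proof.* The matrix in Definition 2.1 equals $\mathbb E[(QQ^T-I)A(QQ^T-I)]\succeq0$. This gives the first claim and, by independence, (4).

Put $\beta=\frac{m(m-k)}{(m+2)(m-1)}$. By [1, Appendix], the values of $\mathbb E[QQ^TAQQ^T]$ for the three distributions are, in order,

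$$\frac{(k+1)A+(\operatorname{tr}A)I}k,\qquad\frac{m(1-\beta)A+\beta(\operatorname{tr}A)I}k,\qquad\frac mk\cdot\frac{(k-1)A+(m-k)\operatorname{diag}A}{m-1}.$$

Now use $\beta\le1$, $m(1-\beta)\le k+1$ and $m(k-1)\le k(m-1)$. ∎

## III. Optimization analysis

We take the initial point to be the origin.

**Assumption 3.1.** $\mathbb E[QQ^T]=I$.

**Assumption 3.2.** The function $f$ is differentiable, $f(0)-\inf f\le D$, and for some nonzero $\mathbb L\succeq0$ and all $x,y$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbb L}^2.$$

**Assumption 3.3.** A stochastic gradient at $x$, averaged over the tasks, is $\nabla f(x)+\delta$. Given the past, the law of $\delta$ depends only on $x$, and

$$\mathbb E\delta=0,\qquad\mathbb E\|\delta\|^2\le\sigma^2,\qquad\mathbb E\|\delta\|_{\mathbb L}^2\le\kappa\le\ell\sigma^2.$$

The bound by $\kappa$ adds no restriction, since $\kappa=\ell\sigma^2$ is always valid. Proposition 3.5 uses only these conditional moment bounds. The next assumption is not made in [1], and we use it only where stated.

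**Assumption 3.4.** For some $M\succeq0$ and all $x,y$, $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|_M$.

The choice $M=\mathbb L^2$ is the matrix form of a Lipschitz gradient.

**Proposition 3.5.** *Let Assumptions 3.1–3.3 hold, let $v\ge V(\mathbb L)$, and put $P=\max\{\ell,v\}$. Choose $n$ and $\Phi$ in either of the following ways.*

*(i) Take $n=1$ and $\Phi=\ell v$.*

*(ii) Under Assumption 3.4, take $v_M>0$ with $V(M)\le v_M\le\ell v$, and put $R=\ell v/v_M$. Let $n$ be the largest integer with $n(1+\ln n)\le R$, and let $\Phi=5v_M(1+\ln R)^2$.*

*Set*

$$\alpha=\min\Big\{\frac1{16P},\ \frac12\Big(\frac D{\sigma^2\Phi N}\Big)^{1/3},\ \Big(\frac{6D}{\kappa N}\Big)^{1/2}\Big\},\qquad b=\Big\lfloor\frac1{4\alpha\ell}\Big\rfloor,\qquad\eta=\alpha b.$$

*Then Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{192DP}N+32\Big(\frac{D\sigma\sqrt\Phi}N\Big)^{2/3}+10\sqrt{\frac{D\kappa}N}.\tag{5}$$

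*Proof.* The parameters satisfy $1/8\le\eta\ell\le1/4$ and $\alpha v\le1/16$. Put $\Lambda=1+\ln n$. The ratio $c_{j+1}/c_j=(2j+1)/(2j+2)$ gives $c_j^2\le1/(j+1)$ by induction, and the generating function of $(c_j)$ is $(1-z)^{-1/2}$. Hence

$$\sum_{j<n}c_j^2\le\Lambda,\qquad\sum_{j<n}c_j\le2\sqrt n,\qquad\sum_{i=0}^jc_ic_{j-i}=1.\tag{6}$$

Consider the first $n'\le n$ steps of an epoch. Let $G=\sum_{s\le n'}\mathbb E\|\nabla f(x_s)\|^2$, and define the virtual iterates $\tilde x_s=X-\eta\sum_{i<s}g_i$. Both $x_s$ and $\tilde x_s$ are determined before $g_s$ is drawn. Smoothness and the inequality $2\langle a,g\rangle\ge\|g\|^2-\|a-g\|^2$ give

$$\mathbb Ef(\tilde x_{n'+1})\le\mathbb Ef(X)-\frac\eta2(1-\eta\ell)G+\frac\eta2\mathcal E+\frac{n'\eta\alpha\kappa}2,\tag{7}$$

where $\mathcal E=\sum_{s\le n'}\mathbb E\|\nabla f(x_s)-\nabla f(\tilde x_s)\|^2$.

In case (i) we have $\mathcal E=0$, and we read $v_M$ as zero below. In case (ii), let $y_s=\sum_{i\le s}c_{s-i}g_i$. Split each $g_i$ into gradient and noise. Young's convolution inequality for the gradients and orthogonality of the noise terms give

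$$\sum_{s\le n'}\mathbb E\|y_s\|^2\le8nG+2n'\Lambda\sigma^2/b.$$

By the last identity in (6),

$$x_{s+1}-\tilde x_{s+1}=-\eta\sum_{i\le s}c_{s-i}(\hat y_i-y_i).$$

The errors $\hat y_i-y_i$ are martingale differences. Assumption 3.4, (4) and $n\Lambda v_M\le\ell v$ therefore yield

$$\mathcal E\le\frac{\eta^2v_M\Lambda}b\Big(8nG+\frac{2n'\Lambda\sigma^2}b\Big)\le2\alpha vG+2n'\alpha^2\sigma^2v_M\Lambda^2.\tag{8}$$

If the epoch is completed, line 4 produces a point $X^+$ with conditional mean $\tilde x_{n+1}$. By smoothness and (4),

$$\mathbb Ef(X^+)-\mathbb Ef(\tilde x_{n+1})\le\frac{\eta^2v}{2nb}\mathbb E\Big\|\sum_{s\le n}g_s\Big\|^2\le\eta\alpha vG+\alpha^2\sigma^2v.\tag{9}$$

In (7)–(9), the total coefficient of $G$ is at most $-\eta(\frac38-2\alpha v)\le-\eta/4$. Sum over the first $K$ steps, using (9) at most $K/n$ times. Since $K\eta\ge\alpha N/3$,

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4D}{K\eta}+2\alpha\kappa+4\alpha^2\sigma^2\Big(v_M\Lambda^2+\frac{8\ell v}n\Big)\le\frac{12D}{\alpha N}+2\alpha\kappa+32\alpha^2\sigma^2\Phi.\tag{10}$$

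In case (ii), the last step uses $R\le4n\Lambda$, which follows from the maximality of $n$. Substituting $\alpha$ gives (5). ∎

For $v=V(\mathbb L)$, both $P$ and $\sqrt{\ell v}$ are at most $\|\mathbb L\|_{\mathcal Q}$. By the arithmetic-geometric mean inequality, case (i) is thus never worse than (1), up to a constant.

For `norm`-$k$ and `haar`-$k$, the choice $v=2\tau/k$ gives (2). If also $M=\mathbb L^2$, case (ii) replaces $\sqrt{\ell\tau}$ in (2) by $\|\mathbb L\|_F(1+\ln R)$, where

$$R=\ell\tau/\|\mathbb L\|_F^2\in[1,\tau/\ell].\tag{11}$$

Neither case uses the eigenvectors of $\mathbb L$. A decoder that knows them can dispense with Assumption 3.4. It samples spectral blocks in proportion to their smoothness, as in coordinate descent [19].

**Proposition 3.6.** *Let Assumptions 3.2 and 3.3 hold, and use `norm`-$k$ or `haar`-$k$. Put $J=\lceil\log_2R\rceil$, with $R$ as in (11). There is an $N$-round method, using the eigenvectors of $\mathbb L$ only for decoding, that satisfies (5) with $v=2\tau/k$, $\Phi=6\|\mathbb L\|_F^2/k$, and $N$ replaced by $N'=N/(J+1)$.*

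*Proof.* Define $\alpha,b,\eta$ as before, using $N'$. For $0\le j<J$, let $\Pi_j$ be the spectral projector of $\mathbb L$ for $(2^{-j-1}\ell,2^{-j}\ell]$, and let $\Pi_J$ project onto the remaining eigenvectors. With $\tau_j=\operatorname{tr}(\Pi_j\mathbb L)$,

$$\ell\sum_j2^{-j}\tau_j\le2\|\mathbb L\|_F^2+\ell\tau/R=3\|\mathbb L\|_F^2.$$

A step picks level $j$ with probability $2^{-j-1}$ and is idle with the remaining probability. At level $j$ it averages $2^jb$ stochastic gradients into $g$ and sets $x^+=x-2^j\eta\,\Pi_j\mathcal S_{2^jb}(g)$. The mean cost of a step is $b(J+1)$ rounds. Smoothness and (4), applied with $A=\Pi_j\mathbb L$, give

$$\begin{aligned}\mathbb Ef(x^+)-f(x)&\le-\frac\eta2\|\nabla f(x)\|^2+\frac{\eta^2}4\Big[\Big(\ell+\frac vb\Big)\|\nabla f(x)\|^2+\frac\kappa b+\frac{2\sigma^2}{kb^2}\sum_j2^{-j}\tau_j\Big]\\&\le-\frac\eta4\big(\|\nabla f(x)\|^2-\alpha\kappa-8\alpha^2\sigma^2\Phi\big).\end{aligned}$$

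Let $K$ be the first step at which the total cost would exceed $N$. Then $x_1,\dots,x_K$ are available within the budget, and Wald's identity gives $\mathbb EK\ge N'/b$. Summing up to this stopping time,

$$\frac{\mathbb E\sum_{s\le K}\|\nabla f(x_s)\|^2}{\mathbb EK}\le\frac{4D}{\alpha N'}+\alpha\kappa+8\alpha^2\sigma^2\Phi.$$

The levels are independent of the data. We may therefore draw them in advance from their law reweighted by $K/\mathbb EK$, and output a uniform point among $x_1,\dots,x_K$. The left side is then $\mathbb E\|\nabla f(\hat x)\|^2$, and we conclude as from (10). ∎

**Example 3.7 (Binary logistic regression).** For unit feature vectors $z_1,\dots,z_B$, take $\mathbb L=\frac1{4B}\sum_iz_iz_i^T$ as in [1]. Then $\tau=1/4$ and $D=\ln2$. The gradient of the $i$th loss is $z_i$ times a scalar in $[-1,1]$. Sampling one example per round therefore gives $\sigma^2=1$ and $\kappa=4\|\mathbb L\|_F^2$.

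Suppose one eigenvalue has order $m^{-1/2}$ and the others are $O(1/m)$. For $k=1$ and $\epsilon^2=1/m$, the guarantees are:

| Bound | Order of rounds |
|---|---|
| Bound (1) | $m^2$ |
| Worst-case benchmark (3) | $m^{3/2}$ |
| Proposition 3.5(i) | $m^{5/4}$ |
| Proposition 3.6 | $m\log m$ |

## IV. Lower bounds

**Definition 4.1.** An *oblivious linear method* draws a random seed, which determines vectors $a_{t,1},\dots,a_{t,k}\in(\mathbb R^m)^t$ for each $t\le N$. The law of the seed may depend on $m,k,N,D,\sigma,\kappa$ and the eigenvalues of $\mathbb L$, but not otherwise on the problem.

In round $t$, a stochastic gradient $g_t$ is drawn at $x_t$, and the method receives the $k$ numbers $\langle a_{t,i},(g_1,\dots,g_t)\rangle$. Each $x_t$, including the output $\hat x=x_{N+1}$, is an arbitrary measurable function of the seed, the earlier messages and $\mathbb L$. The method is *stateless* if the message of round $t$ involves only $g_t$.

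This definition covers both methods of Section III. It also covers error feedback and momentum with shared random linear compressors and preset coefficients. The algorithm of [1] is stateless. From now on, $c$ and $C$ denote positive absolute constants.

**Proposition 4.2.** *Fix eigenvalues $\ell=\lambda_1\ge\dots\ge\lambda_m\ge0$ with sum $\tau$, and let $\sigma^2\tau/m\le\kappa\le\sigma^2\ell$. Suppose an oblivious linear method achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $N$ rounds whenever Assumptions 3.2–3.4 hold with this spectrum and $M=\mathbb L^2$. Let $d_0\le d_1\le m$ be integers with*

$$d_0\ge C\ln^2(N+2),\qquad\lambda_{d_1}\ge C\epsilon^2/D,$$

*and put $\theta=\lambda_{d_0}/\ell$. Then*

$$N\ge c\,\theta D\left[\frac\ell{\epsilon^2}+\frac{\max_{i\le d_1}i\lambda_i}{k\epsilon^2}+\frac{\sigma\big(\sum_{i\le d_1}\lambda_i^2\big)^{1/2}}{\sqrt k\,\epsilon^3}+\frac\kappa{\epsilon^4}\right].\tag{12}$$

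*If the method is stateless, then also $N\ge c\,\theta D\sigma^2\sum_{i\le d_1}\lambda_i/(k\epsilon^4)$.*

The lower limit on $\kappa$ is its value for isotropic noise, and it vanishes as $m\to\infty$ with $\tau$ fixed. The proof uses the hard function of Proposition A.1 and the information bound of Proposition A.3, both in the Appendix.

*Proof.* Let $\mathbb L=O\operatorname{diag}(\lambda)O^T$ with $O$ Haar distributed. Choose disjoint blocks $U_a$ among the first $d_1$ columns of $O$, each with at least $d_0$ columns. Let $\mu_a$ be the least eigenvalue in block $a$. For positive weights $\omega_a$ summing to one, set

$$\gamma_a^2=256\,\omega_a\epsilon^2,\qquad T_a=\min\Big\{N+1,\Big\lfloor\frac{\mu_aD}{256C_1^2\epsilon^2}\Big\rfloor\Big\}\ge1,$$

where $C_1$ is the constant of Proposition A.1. Let $f=\sum_af_a$, where $f_a$ is the random function (15) with parameters $(U_a,\mu_a,\gamma_a,T_a)$. The hidden vectors of different blocks are independent.

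As a function of $U_a^Tx$, each $f_a$ has a $\mu_a$-Lipschitz gradient. Its initial gap is at most $C_1^2\gamma_a^2T_a/\mu_a\le\omega_aD$. Thus every realization satisfies Assumptions 3.2 and 3.4 with $M=\mathbb L^2$.

Fix one of the four cases of Proposition A.3, and let $b_a\ge0$ be the largest integer it allows for block $a$. If $N+1\le T_a(b_a+1)$ for every $a$, that proposition gives

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\sum_a\gamma_a^2/128=2\epsilon^2,$$

a contradiction. So for some $a$ we have $T_a(b_a+1)\le N$. In particular $T_a\ne N+1$, and

$$N\ge c\,\mu_aD(b_a+1)/\epsilon^2.\tag{13}$$

It remains to choose the blocks and weights.

*Case (a).* Take a single block consisting of the first $d$ columns, where $d_0\le d\le d_1$. Then $b_a+1\ge c\max\{1,d/k\}$. Since $d_0\lambda_{d_0}\ge\theta\,i\lambda_i$ for $i<d_0$, this gives the first two terms of (12).

*Case (b).* Take a single block consisting of the first $d_0$ columns, and let $\varsigma^2=\kappa/\ell$. This noise satisfies Assumption 3.3. Here $b_a+1\ge c\kappa/(\ell\epsilon^2)$, which gives the last term.

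*Cases (c) and (d).* The isotropic noise satisfies Assumption 3.3 because $\kappa\ge\sigma^2\tau/m$. Take $\lfloor d_1/d_0\rfloor$ consecutive blocks of size $d_0$, so that $\mu_a=\lambda_{ad_0}$. For $\nu=1,2$, monotonicity of the eigenvalues gives

$$2d_0\sum_a\mu_a^\nu\ge\sum_{i\le d_1}\min\{\lambda_i,\lambda_{d_0}\}^\nu\ge\theta^\nu\sum_{i\le d_1}\lambda_i^\nu.$$

In case (c), take $\omega_a\propto\mu_a^2$. Since $b_a+1\ge c\sigma\sqrt{d_0/k}/\gamma_a$, inequality (13) gives the third term of (12), whichever block satisfies it. In case (d), take $\omega_a\propto\mu_a$. Since $b_a+1\ge cd_0\sigma^2/(k\gamma_a^2)$, it gives the stateless bound. ∎

**Corollary 4.3.** *Suppose $\sigma^2\tau/m\le\kappa\le\sigma^2\ell$, $\epsilon^2\le\ell D/C$, and $C\ln^2(N_\star+2)\le\tau/\ell\le m$. Consider all problems satisfying Assumptions 3.2 and 3.3 with $\|\mathbb L\|\le\ell$ and $\operatorname{tr}\mathbb L\le\tau$. The minimax number of rounds for oblivious linear methods is $\Theta(N_\star)$. Algorithm 1 attains it with `norm`-$k$ or `haar`-$k$.*

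*Proof.* The upper bound is Proposition 3.5(i), whose proof uses $\ell$ only as an upper bound on $\|\mathbb L\|$. For a method with $N\le N_\star$, apply Proposition 4.2 with $d_0=d_1=\lfloor\tau/\ell\rfloor$ eigenvalues equal to $\ell$ and the rest zero. ∎

Now fix a spectrum whose nonzero eigenvalues are all at least $C\epsilon^2/D$, and take $d_1$ to be its rank, with $d_1\ge d_0$. Then $\tau\le(1+\ln d_1)\max_i i\lambda_i$ and $R\le d_1$. Propositions 3.6 and 4.2 therefore agree within a factor $O(\theta^{-1}\ln^2d_1)$, and the complexity is (2) with $\|\mathbb L\|_F$ in place of $\sqrt{\ell\tau}$. For polynomially decaying spectra, $\theta^{-1}$ is polylogarithmic in $N$.

## V. Conclusion

For oblivious linear compression, the compression penalty can be removed from the leading noise term of (1). What remains is a dimension-free interaction between noise and compression, of order $\epsilon^{-3}$ in the round complexity, which no amount of memory removes.

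The lower bound needs polylogarithmically many significant eigenvalues, and logarithmic gaps remain for a prescribed spectrum. It does not cover local optimization steps or compressors that adapt to observed gradients, such as PowerSGD [21]. The optimal middle term for adaptive compressors is open.

## Appendix

The hard function is built from the expected reward of a random walk down a binary tree.

**The tree.** Let $\varphi=(1+\sqrt5)/2$. Given $T\ge1$, let $H\ge0$ be the least integer with $\varphi^H\ge T$. The *nodes* are the binary strings of length at most $H$ with no two consecutive ones. A node $\mathsf w$ has height $H-|\mathsf w|$, left child $\mathsf w0$ and right child $\mathsf w1$. A child that is not a node is an *exit*.

Number the nodes $1,\dots,n_*$ by in-order traversal, and the exits $0,\dots,n_*$ from left to right. Let $h(j)$ be the height of node $j$, and put $\rho_j=\varphi^{h(j)/2}$. We use three facts.

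- Reaching exit $j\ge1$ requires a right turn at node $j$.
- If node $j$ is the string $\mathsf w$, then exit $j-1$ is $\mathsf w0$, $\mathsf w01$ or $\mathsf w011$. The path to this exit therefore visits only heights at least $h(j)-2$.
- The number of strings of length $i$ without consecutive ones is a Fibonacci number in $[\varphi^i,2\varphi^i]$. Hence at least $T$ nodes have height zero, $n_*\le CT$, and the sum of $\rho_i$ over the subtree rooted at $j$ is at most $C\rho_j^2$.

**The function.** For $d\ge2H+2$, split $y\in\mathbb R^d$ into blocks $y^0,\dots,y^H$. Each block $h\ge1$ has dimension $p_h=\lfloor d/(2H+2)\rfloor$, and block zero has the remaining $p_0\ge d/2$ coordinates. Give node $j$ a hidden vector $u_j\in\mathbb R^{p_{h(j)}}$, called *regular* if $1/2\le\|u_j\|^2\le2$. Set

$$\pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad z_j=\big\langle u_j,\pi(y^{h(j)}/\rho_j)\big\rangle.$$

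Fix smooth nondecreasing functions $\psi,\chi:\mathbb R\to[0,1]$ such that

- $\psi=0$ on $(-\infty,\frac1{16}]$ and $\psi=1$ on $[\frac18,\infty)$;
- $\chi=0$ on $(-\infty,\frac1{32}]$ and $\chi'\ge1$ on $[\frac1{16},\frac18]$.

The walk starts at the root. At node $j$ it collects $\rho_j\chi(z_j)$, then turns right with probability $\psi(z_j)$ and left otherwise. At exit $i$ it collects

$$8\sum_{j\le i}\rho_j+\rho_{i+1}(2+z_{i+1}),$$

with the last term omitted for $i=n_*$. Let $W$ be the expected total reward, and define

$$F(y)=\sum_{h=0}^H\sqrt{\varphi^h+\|y^h\|^2}-W.$$

Let $F_j$ be the function obtained by replacing $\psi(z_i)$ and $\chi(z_i)$ with zero for all $i\ge j$.

**Proposition A.1.** *There is an absolute constant $C_1$ with the following properties.*

1. *If all hidden vectors are regular, then $\nabla F$ is $C_1$-Lipschitz and $F(0)-\inf F\le C_1T$.*
2. *If all hidden vectors are regular and $z_{n_*}\le1/32$, then $\|\nabla F(y)\|\ge1/8$.*
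3. *If $z_i\le1/32$ for all $i\ge j$, then $\nabla F(y)=\nabla F_j(y)$.*
4. *We have $\nabla F_j(y)=A_j(y)+B_j(y)u_j$, where $A_j$ and $B_j$ involve only $u_1,\dots,u_{j-1}$. If these vectors are regular, then $\|B_j(y)\|\le C_1$.*

*Proof.* **Part 1.** Since $|z_j|\le\sqrt2$, the total reward lies in $[0,CT]$. This bounds the gap.

Let $q_j$ be the probability of visiting node $j$, and $\bar q_j$ the probability of reaching exit $j-1$. The nodes preceding an exit are the right turns on its path together with their left subtrees. Thus

$$W=\sum_j\Big(q_j\big[\Gamma_j\psi(z_j)+\rho_j\chi(z_j)\big]+\bar q_j\rho_j(2+z_j)\Big),$$

where $\Gamma_j\le C\rho_j^2$ is eight times the sum of $\rho_i$ over $j$ and its left subtree.

Differentiate along a unit direction $e=(e^0,\dots,e^H)$. Put $s_h=\varphi^{-h/2}\|e^h\|$ and $\bar s_h=\sum_{h'\ge h-2}s_{h'}$. At height $h$, the first two derivatives of $z_j$ are bounded by $Cs_h$ and $Cs_h^2$.

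Make the exits absorbing. The law of the walk is then a product of stochastic matrices, one for each height, applied to the root. In the $\ell_1$ operator norm each matrix has norm one, and the first two derivatives of the matrix for height $h$ are bounded by $Cs_h$ and $Cs_h^2$. By the product rule, the derivatives of order $\nu=0,1,2$ satisfy

$$\sum_{j:\,h(j)=h}\big(|q_j^{(\nu)}|+|\bar q_j^{(\nu)}|\big)\le C\bar s_h^{\,\nu}.\tag{14}$$

Consequently,

$$|W''|\le C\sum_h\varphi^h\bar s_h^2=C\sum_h\Big(\sum_{h'\ge h-2}\varphi^{(h-h')/2}\|e^{h'}\|\Big)^2\le C,$$

by Young's convolution inequality. The first sum in $F$ has Hessian norm at most one.

**Part 2.** The walk is deterministic until it meets an exit or a node with $z_j\in(\frac1{16},\frac18)$. If it meets such a node, let $j$ be the first one, so that $\chi'(z_j)\ge1$. Otherwise it reaches an exit $j-1<n_*$, and then $\bar q_j=1$ and $z_j\le\frac1{16}$.

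In both cases the blocks above height $h(j)$ force a visit to $j$. With the other blocks fixed, $W$ therefore depends on $y^{h(j)}$ only through $z_j$. Let $W^+$ and $W^-$ be the expected further rewards after a right and a left turn at $j$. Then

$$W^-\le8\sum_{i<j}\rho_i+4\rho_j+\sum_{h<h(j)}\varphi^{h/2}\le8\sum_{i\le j}\rho_i\le W^+.$$

It follows that

$$\frac{\partial W}{\partial z_j}=\psi'(z_j)(W^+-W^-)+\rho_j\chi'(z_j)+\rho_j\bar q_j\ge\rho_j.$$

Write $\bar y=\pi(y^{h(j)}/\rho_j)$, $u=u_j$ and $z=z_j\le1/8$. The Jacobian of $\pi$ at this point is $\sqrt{1-\|\bar y\|^2}\,(I-\bar y\bar y^T)$. So block $h(j)$ of $\nabla F$ equals $g=\bar y-\beta(u-z\bar y)$ for some $\beta\ge\sqrt{1-\|\bar y\|^2}$, and

$$\langle g,\bar y\rangle=\|\bar y\|^2-\beta z(1-\|\bar y\|^2),\qquad-\langle g,u\rangle=\beta(\|u\|^2-z^2)-z.$$

If $\|\bar y\|>1/2$ and $\beta z\le1/8$, the first identity gives $\|g\|\ge1/8$. Two possibilities remain.

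- If $\|\bar y\|\le1/2$, then $\beta\ge\sqrt3/2$ and $\|u\|^2-z^2\ge3/8$.
- If $\beta z>1/8$, then $0<z\le1/8$, $\beta>1$ and $\|u\|^2-z^2\ge31/64$.

In either case the second identity gives $\|g\|\ge(0.32-0.125)/\sqrt2>1/8$.

**Part 3.** The functions $\psi$, $\chi$ and their derivatives vanish on $(-\infty,\frac1{32}]$.

**Part 4.** The walk defining $F_j$ cannot reach an exit $i\ge j$. Hence $F_j$ does not involve $u_i$ for $i>j$. It involves $u_j$ only through $-\bar q_j\rho_jz_j$, where $\bar q_j$ now depends only on earlier hidden vectors. The proof of (14) applies to this walk and gives $\rho_j\|\nabla\bar q_j\|\le C$. Thus $\|\nabla(\bar q_j\rho_jz_j)\|\le C\|u_j\|$. ∎

The next result limits what linear observations reveal about one hidden vector. Its proof uses the method of mixtures, as in [20].

**Proposition A.2.** *Let $u\sim\mathcal N(0,I_p/p)$. Observe $\langle w_i,u\rangle+\zeta_i$ for $i=1,\dots,K$, where $w_i$ is determined by earlier observations and the $\zeta_i\sim\mathcal N(0,s^2)$ are independent of each other and of $u$. Suppose that either $K\le2^{-14}p$, or $s>0$ and $\sum_i\|w_i\|^2\le2^{-14}p^2s^2$ almost surely. Then every $\bar y$ in the unit ball that is determined by the observations satisfies*

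$$\Pr\big(\langle\bar y,u\rangle>1/32\big)\le2\exp(-2^{-15}p).$$

*Proof.* After $i$ observations the posterior is Gaussian, with mean $\hat u_i$ and covariance $\Sigma_i\preceq I/p$. Put

$$e_i=\frac{\Sigma_{i-1}w_i}{(w_i^T\Sigma_{i-1}w_i+s^2)^{1/2}},$$

with $e_i=0$ if the denominator vanishes. Given the past, $\hat u_i-\hat u_{i-1}$ has law $\mathcal N(0,e_ie_i^T)$, and $\Sigma_i=\Sigma_{i-1}-e_ie_i^T$. Also $\|e_i\|^2\le1/p$, and $\|e_i\|^2\le\|w_i\|^2/(p^2s^2)$ if $s>0$. So $S=\sum_ie_ie_i^T$ satisfies $S\preceq I/p$ and $\operatorname{tr}S\le2^{-14}$.

For each fixed $\xi$, we have $\mathbb E\exp(\langle\xi,\hat u_K\rangle-\xi^TS\xi/2)=1$. Averaging over $\xi\sim\mathcal N(0,pI)$ gives

$$\mathbb E\Big[\det(I+pS)^{-1/2}\exp\big(\tfrac12\hat u_K^T(S+I/p)^{-1}\hat u_K\big)\Big]=1.$$

Therefore $\mathbb E\exp(p\|\hat u_K\|^2/4)\le\exp(2^{-15}p)$, and Markov's inequality gives $\Pr(\|\hat u_K\|>1/64)\le\exp(-2^{-15}p)$.

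Given the observations, $\langle\bar y,u-\hat u_K\rangle$ is centered Gaussian with variance at most $1/p$. It exceeds $1/64$ with probability at most $\exp(-2^{-13}p)$. Adding the two probabilities completes the proof. ∎

Finally, let $U$ consist of $d$ columns of the Haar matrix $O$ that diagonalizes $\mathbb L$. Draw independent vectors $u_j\sim\mathcal N(0,I/p_{h(j)})$. For $\mu,\gamma>0$, define

$$f_U(x)=\frac{C_1\gamma^2}\mu\,F\Big(\frac{\mu\,U^Tx}{C_1\gamma}\Big)\tag{15}$$

if all the $u_j$ are regular, and $f_U=0$ otherwise. In the regular case, $\nabla f_U=\gamma U\nabla F$.

**Proposition A.3.** *Let $f=f_U+f_0$, where $f_0$ is a smooth function of $(I-UU^T)x$ and the $u_j$ are independent of $(O,f_0)$. Suppose $d\ge C\ln^2(N+2)$ and $T\le N+1\le T(b+1)$ for an integer $b\ge0$. Run an oblivious linear method with independent additive noise, in one of the following cases.*

- *(a) There is no noise, and $kb\le cd$.*
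- *(b) The noise is $\mathcal N(0,\varsigma^2UU^T/d)$, and $b\gamma^2\le c\varsigma^2$.*
- *(c) The noise is $\mathcal N(0,\sigma^2I/m)$, and $kb^2\gamma^2\le cd\sigma^2$.*
- *(d) The noise is as in (c), the method is stateless, and $kb\gamma^2\le cd\sigma^2$.*

*Then $\|U^T\nabla f(\hat x)\|\ge\gamma/8$ with probability at least $1/2$.*

*Proof.* Divide $1,\dots,N+1$ into at most $T$ consecutive stages of length at most $b+1$. Choose nodes $j_1<\dots<j_T$ of height zero. Consider an auxiliary run, with the same seed and noise, in which the gradients in stage $s$ are computed from $F_{j_s}$ in place of $F$, whether or not the hidden vectors are regular.

Suppose all hidden vectors are regular, and every auxiliary point $x_t$ in every stage $s$ has $z_i\le1/32$ for all $i\ge j_s$. By Proposition A.1(3) and induction, the two runs coincide. Proposition A.1(2) then gives the conclusion. It remains to bound the probability that this supposition fails.

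By the chi-squared tail bound, each $u_i$ is irregular with probability at most $2e^{-cp_{h(i)}}$. Fix $t$ in stage $s$ and put $j=j_s$. For $i>j$, the auxiliary point $x_t$ is independent of $u_i$, so $\Pr(z_i>1/32)\le e^{-cp_{h(i)}}$.

For $i=j$, condition on the seed, $O$, $f_0$, the noise of earlier stages, and regular values of $u_1,\dots,u_{j-1}$. This fixes all stochastic gradients of earlier stages and leaves the law of $u_j$ unchanged. The point $x_t$ depends on the messages of at most $b$ rounds $t'<t$ of the current stage. In such a round, $g_{t'}$ is the sum of a known function of $x_{t'}$, the noise, and $\gamma UB_{t'}u_j$. Here $B_{t'}$ is determined by $x_{t'}$ and has norm at most $C_1$.

We check the hypotheses of Proposition A.2 with $p=p_0\ge d/2$, taking $c$ small enough. If $b=0$ there are no observations, so assume $b\ge1$.

In case (a), there are at most $kb\le cd$ linear observations of $u_j$.

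In case (b), reveal each vector $U^Tg_{t'}$ in full. The rest of $g_{t'}$ is already known. This gives at most $bd$ observations with noise variance $\varsigma^2/d$, and

$$\sum_i\|w_i\|^2\le C_1^2\gamma^2bd\le C_1^2c\,d^2\cdot\frac{\varsigma^2}d.$$

In cases (c) and (d), take the coefficient vectors of the at most $kb$ messages and delete the components belonging to earlier stages. Orthonormalize them in order of transmission, discarding dependent vectors. This preserves the information available after each round. The resulting vectors $a_i=(a_{i,t'})_{t'}$ depend only on the seed, and each involves only gradients drawn by the time it is sent.

After known terms are subtracted, the observations are $\langle w_i,u_j\rangle+\zeta_i$. The $\zeta_i\sim\mathcal N(0,\sigma^2/m)$ are independent by orthonormality, and

$$w_i=\gamma\sum_{t'}B_{t'}^TU^Ta_{i,t'}$$

is determined by earlier observations. Put $Y=\sum_{i,t'}\|U^Ta_{i,t'}\|^2$. The Cauchy–Schwarz inequality gives $\sum_i\|w_i\|^2\le C_1^2\gamma^2bY$. In case (d) each $a_i$ involves a single round, so the factor $b$ is absent.

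The quantity $Y$ depends only on the seed and $O$, which are independent. This is where we use obliviousness. For a fixed unit vector $a$, multiplying $\|U^Ta\|^2$ by an independent $\chi_m^2$ variable gives a $\chi_d^2$ variable. Jensen's inequality therefore yields

$$\mathbb E\exp\big(m\|U^Ta\|^2/4\big)\le2^{d/2}.$$

Since $\sum_{i,t'}\|a_{i,t'}\|^2\le kb$, convexity gives $\mathbb E\exp(mY/(4kb))\le2^{d/2}$. Thus $Y\le4kbd/m$ except with probability $e^{-d/2}$. When this bound holds, both (c) and (d) give

$$\sum_i\|w_i\|^2\le4C_1^2c\,d^2\cdot\frac{\sigma^2}m,$$

as required.

Now apply Proposition A.2 and take a union bound over all $t$ and all nodes. The total failure probability is at most $Cn_*(N+2)e^{-cd/(H+1)}$. Since $T\le N+1$, we have $n_*\le C(N+1)$ and $H+1\le C\ln(N+2)$. The assumption on $d$ makes the failure probability at most $1/2$. ∎
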